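# Online Removable Knapsack Problem for Integer-Sized Items with Size-Dependent Values

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Fujiwara, Hanji, and Yamamoto solved the online removable knapsack problem with integer sizes and capacity $N$ when value equals size, and suggested the weighted case as a next step. We study deterministic algorithms when the value is a function of the size. We construct a nondecreasing function that forces a competitive ratio greater than $\Gamma_N-1$, even if the player knows the function, where
$$\Gamma_N=\max_{k\ge0}\,(N^k/k!)^{1/(k+1)}=(1+o(1))\,N/\ln N.$$
Conversely, a single algorithm achieves $\Gamma_N+1$ for all functions. For each known function we determine the ratio up to a factor of two and an additive constant. For nondecreasing concave functions only the additive constant remains. The non-monotonicity found in the unweighted case becomes much stronger: one extra unit of capacity can asymptotically halve the ratio, and the factor of two is tight.

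**key words:** online algorithm, knapsack problem, competitive analysis, lower bound.

## 1. Introduction

The online removable knapsack problem was introduced by Iwama and Taketomi [1]. Items with sizes and values appear in sequence. After each arrival, the player retains any subset of the new item and the currently packed items that fits into the knapsack. Everything else is lost for good, and the sequence may stop at any time. The competitive ratio is the worst-case quotient of the offline optimum by the player's final value. All algorithms in this paper are deterministic.

Fujiwara, Hanji, and Yamamoto [2] let the capacity be an integer $N$ and the sizes be integers. For unweighted items, whose values equal their sizes, they found the exact ratio for every $N$. Their formula has the following consequence.

**Theorem 1.** ([2]) *For integer-sized unweighted items, the competitive ratio of the problem is at most $(1+\sqrt5)/2$, converges to this number as $N\to\infty$, and is not monotonic in $N$.*

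Their paper ends by proposing integer-sized weighted items. If values are entirely unrestricted, the answer is quickly found. Keeping the most valuable item gives ratio $N$, and a known type of input shows that nothing better is possible (see Section 5.1). That input uses more and more distinct values for a single size.

The situation changes when the value is a function $f$ of the size, as in [3], [4]. With real sizes, the ratio can be infinite even for concave $f$. With integer sizes, the adversary has only $N$ kinds of items, and very few of them are tiny. We ask how far the constant guarantee of Theorem 1 extends in this model, and how large the non-monotonicity can become.

### 1.1 Our Contribution

A *catalog* is a set of permitted pairs (size, value). It is *$m$-valued* if each size occurs with at most $m$ values. A value function thus gives a $1$-valued catalog. We write $R(T,N)$, or $R(f,N)$, for the best competitive ratio of a player who knows the catalog $T$, or the function $f$. Sizes are integers unless stated otherwise.

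Put
$$h(x)=\prod_{s\ge1}\max\{1,x/s\}.$$
For integers $N\ge2$ and $m\ge1$, let $\lambda_{N,m}$ be the unique number $\lambda>1$ with
$$\lambda\,h(\lambda)^m=N.\tag{1}$$
Our main theorem gives the worst-case ratio to within $1$.

**Theorem 2.** *Let $N\ge2$ and $m\ge1$.*

*(i) Some $m$-valued catalog $T$ has $R(T,N)>N/\lambda_{N,m}-1$. For $m=1$, it can be taken to come from a nondecreasing value function.*

*(ii) An algorithm that knows only $N$ and $m$ has competitive ratio at most $N/\lambda_{N,m}+1$ on every $m$-valued catalog.*

**Corollary 1.** *For $N\ge2$, the supremum of $R(f,N)$ over all value functions $f$ differs by at most $1$ from*
$$\Gamma_N=\max_{k\ge0}\left(\frac{N^k}{k!}\right)^{\frac1{k+1}}=\frac{N}{\ln N-\frac12\ln\ln N+\frac12\ln(2\pi)+o(1)}.$$
*For $m$-valued catalogs, the supremum is $(1+o(1))\,mN/\ln N$ if $m=o(\log N)$, and is at least $N/2$ if $m+1\ge\log_2N$.*

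**Table 1.** Values of $\Gamma_N$.

| $N$ | 4 | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|---|
| $\Gamma_N$ | 2 | 3.68 | 21.08 | 145.63 | 1106.68 |

The proof isolates one obstruction: a large item followed by items of increasing density, none of which is a good replacement for it on arrival. Section 2.3 defines a number $\kappa(T,N)$ that measures the strongest such obstruction. It can be computed with $O(n^3)$ arithmetic operations for a catalog of $n$ pairs, and it governs every individual catalog.

**Theorem 3.** *For every catalog $T$ and capacity $N$,*
$$\tfrac12\kappa(T,N)-1\le R(T,N)\le\kappa(T,N)+1.$$

With a small change in the definition of $\kappa$, Theorem 3 also holds for real sizes (Section 5.4). It then characterizes the value functions that admit a finite competitive ratio.

The next theorem removes the factor of two for a class that contains all nondecreasing concave functions with $f(0)=0$.

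**Theorem 4.** *Suppose that $f(s)$ is nondecreasing and $f(s)/s$ is nonincreasing on $\{1,\dots,N\}$. Let*
$$H=\max_{1\le s\le N}\min\left\{\frac{f(N)}{f(s)},\ \frac{Nf(s)}{sf(N)}\right\}.$$
*Then $H-1\le R(f,N)\le H+2$. Moreover, $H\le\sqrt N$, with equality for $f(s)=\sqrt s$.*

In Theorem 1, the decreases of the ratio vanish as $N$ grows. For other value functions they can be unbounded.

**Theorem 5.** *(i) For every value function $f$ and every $N$,*
$$R(f,N+1)\ge\frac{R(f,N)-3}{2}.$$
*(ii) For the nondecreasing function $g(s)=2^{\lceil\log_4s\rceil}$ and every $N=4^i$ with $i\ge1$,*
$$R(g,N)\ge\sqrt N\quad\text{and}\quad R(g,N+1)\le\tfrac12\sqrt N+2.$$

### 1.2 Related Works

The closest results on size-dependent values concern real sizes and capacity $1$. For convex functions, Han, Kawase, Makino, and Guo [3] gave a $5/3$-competitive algorithm. For concave functions, Han, Chen, and Makino [4] proved a lower bound of $f'(0)/f(1)$ and an upper bound of $f'(0)/f(1)+1$. Theorem 4 is an integer counterpart of the latter result. Theorem 3 does not improve the constants for these two classes, but it needs no assumption on the shape of $f$. We know of no earlier characterization for general value functions, and of no earlier determination of their worst-case ratio in terms of $N$.

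For unrestricted values, Iwama and Zhang [5] studied a player with a larger knapsack, and Han, Kawase, Makino, and Yokomaku [6] studied a player with a buffer. The idea of offering one full-sized item followed by small items of increasing density comes from this line of work; see [6, Theorem 5.2]. There, the small items have a common size and slowly growing values. We must instead spend a new size after every $m$ increases of the density, which produces the factorial in $\Gamma_N$.

Our algorithm chooses between a greedy prefix and the first item that does not fit. These are the two candidates of the classical offline $2$-approximation [7]. What is new is the online rule for choosing and its analysis.

A ratio of order $k/\log k$ is known for a different problem, online scheduling of weighted jobs of length at most $k$ [8]. Finally, randomization gives ratio $2$ for the removable knapsack problem with unrestricted values [9], so determinism is essential for our lower bounds.

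## 2. Preliminaries

### 2.1 Problem Statement

The capacity is a positive integer $N$. An item $u$ has a size $s(u)\in\{1,\dots,N\}$, a real value $v(u)>0$, and a *density* $\rho(u)=v(u)/s(u)$. The pair $(s(u),v(u))$ is its *type*. For a set $B$ of items, $s(B)$ and $v(B)$ denote the total size and value.

A catalog $T$ is a nonempty, possibly infinite, set of types. An input is a nonempty finite sequence of items with types in $T$, and types may be repeated. A value function is a map $f$ from the positive integers to the positive reals. For capacity $N$, its catalog is $\{(s,f(s)):1\le s\le N\}$.

The knapsack $B$ is initially empty. When $u$ arrives, the player replaces $B$ by a subset of $B\cup\{u\}$ of total size at most $N$.

### 2.2 Evaluation of Algorithms

Let $ALG(\sigma)$ be the final value of algorithm $ALG$ on input $\sigma$. Let $OPT(\sigma)$ be the largest value of a subset of $\sigma$ that fits into the knapsack. Then
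$$R(T,N)=\inf_{ALG}\ \sup_\sigma\ \frac{OPT(\sigma)}{ALG(\sigma)},$$
where a quotient with denominator zero is infinite. The inner supremum is the competitive ratio of $ALG$ on $T$.

### 2.3 Chains

A *chain* is a sequence $C=(u_0,\dots,u_k)$ of types in $T$, with $k\ge1$ and strictly increasing densities. We write $s_j=s(u_j)$ and $\rho_j=\rho(u_j)$. The *gap* of $C$ is $d=N-s_0$. For $1\le j\le k$, put
$$e_j=\max\{s_j,\,d+1\}.$$
The *width* of $C$ is
$$w(C)=\max\left\{\frac{e_1\rho_1}{\rho_0},\ \dots,\ \frac{e_k\rho_k}{\rho_{k-1}},\ \frac{s_0\rho_0}{\rho_k}\right\}.\tag{2}$$
Roughly speaking, the $j$th term measures how well a player does by abandoning $u_0$ for items of type $u_j$. The last term measures how well the player does by keeping $u_0$ forever. A small width means that all these choices are poor.

Since the densities increase,
$$d+1\le e_j<w(C)\qquad(1\le j\le k).\tag{3}$$
We define
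$$\kappa(T,N)=\max\left\{2,\ \sup_C\frac{N}{w(C)}\right\},$$
with $\kappa=2$ if there is no chain. By (3), $\kappa$ is finite.

For fixed $u_0$, minimizing the width is a bottleneck path problem in the acyclic graph of types ordered by density. With $n$ types it takes $O(n^2)$ operations, so $\kappa$ takes $O(n^3)$.

## 3. Lower Bound

All our lower bounds come from the following lemma. As in [2], we prove it by classifying the algorithms.

**Lemma 1.** *Let $(u_0,\dots,u_k)$ be a chain with gap $d$, and suppose that $\mu$ satisfies*
$$(s_j+d)\rho_j\le\mu\rho_{j-1}\qquad(1\le j\le k),\tag{4}$$
$$s_0\rho_0+d\rho_k\le\mu\rho_k.\tag{5}$$
*Put $q=\max_{1\le j\le k}(s_j+d)$. Then*
$$R(T,N)\ge\frac{N-q+1}{\mu}>\frac N\mu-1.$$

*Proof.* By (4) we have $q<\mu$, which gives the second inequality. For the first, we may assume $q\le N$.

Let $\sigma$ consist of blocks $0,1,\dots,k$. Block $0$ is a single item of type $u_0$, and block $j\ge1$ consists of $N$ items of type $u_j$. Every prefix $\sigma'$ that contains all of block $j$ satisfies
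$$OPT(\sigma')\ge(N-q+1)\rho_j.\tag{6}$$
For $j=0$, this follows from $s_0=N-d\ge N-q+1$. For $j\ge1$, it follows from $\lfloor N/s_j\rfloor s_j\ge N-s_j+1$.

We classify the algorithms by what they do with the first item of $\sigma$.

(I) The first item is discarded on arrival. The ratio on the prefix of length one is infinite.

(II) The first item is discarded at an arrival in block $j\ge1$. Let $\sigma'$ be the prefix ending with this arrival. Just before it, the other packed items had total size at most $d$. All items seen so far have density at most $\rho_j$. Hence
$$ALG(\sigma')\le(d+s_j)\rho_j\le\mu\rho_{j-1}.$$
Since $\sigma'$ contains block $j-1$, inequality (6) gives a ratio of at least $(N-q+1)/\mu$.

(III) The first item is never discarded. Then $ALG(\sigma)\le s_0\rho_0+d\rho_k\le\mu\rho_k$, and (6) with $j=k$ gives the same bound. $\square$

We now build the hard catalog. Since $h(\lambda)\ge\lambda$, equation (1) implies
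$$1<\lambda_{N,m}\le\sqrt N\le\frac{N+1}2.\tag{7}$$

**Lemma 2.** *Let $N\ge2$, $\lambda=\lambda_{N,m}$, and $q=\lceil\lambda\rceil-1$. There is an $m$-valued catalog $T$ with*
$$R(T,N)\ge\frac{N-q+1}{\lambda}>\frac N\lambda-1.$$
*For $m=1$, this bound holds for the nondecreasing function*
$$f(s)=\begin{cases}\lambda^s/(s-1)!&\text{if }s<\lambda,\\ N&\text{if }s\ge\lambda.\end{cases}$$

*Proof.* Let $u_0=(N,N)$, so that $\rho_0=1$ and $d=0$. Put $k=mq$, and define $u_1,\dots,u_k$ by
$$s_j=\lceil j/m\rceil,\qquad\rho_j=\frac{\lambda}{s_j}\,\rho_{j-1}.$$
Since $s_j\le q<\lambda<N$, these types form a chain, and $T=\{u_0,\dots,u_k\}$ is $m$-valued.

Take $\mu=\lambda$. Then (4) holds with equality. So does (5), because
$$\rho_k=\prod_{s=1}^{q}(\lambda/s)^m=h(\lambda)^m=N/\lambda.$$
Lemma 1 gives the bound.

For $m=1$, we have $v(u_j)=j\lambda^j/j!=f(j)$ for $j\ge1$, and $v(u_0)=f(N)$. The chain therefore lies in the catalog of $f$. The function is nondecreasing because $f(s+1)/f(s)=\lambda/s>1$ for $s<q$, and $f(q)=qN/\lambda<N$. $\square$

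This proves Theorem 2(i). For example, when $N=100$, sizes $1,2,3,4$ have values of about $4.74$, $22.5$, $53.3$, $84.3$, and all other sizes have value $100$. Every algorithm then has ratio greater than $20.4$.

**Lemma 3.** *Let $T$ be a catalog for capacity $N$, and let $t\in\{0,1\}$. Every catalog $T'\supseteq T$ for capacity $N+t$ satisfies*
$$R(T',N+t)\ge\tfrac12\kappa(T,N)-1.$$

*Proof.* The claim is trivial if $\kappa(T,N)=2$. Otherwise, take any chain of $T$, with gap $d$ and width $w$ for capacity $N$. For capacity $N+t$, its gap is $d+t\le d+1$. By (2) and (3),
$$(s_j+d+t)\rho_j\le2e_j\rho_j\le2w\rho_{j-1},\qquad s_0\rho_0+(d+t)\rho_k\le2w\rho_k.$$
Lemma 1 with $\mu=2w$ gives $R(T',N+t)>N/(2w)-1$. Now take the supremum over all chains. $\square$

## 4. Upper Bound

### 4.1 Greedy Rules Fail

Two obvious rules have ratio close to $N$, even when values depend only on sizes.

Suppose that the player always retains the most valuable feasible subset, and let $f(1)=1$ and $f(N)=1+\varepsilon$. An item of size $N$ followed by $N$ items of size $1$ gives ratio $N/(1+\varepsilon)$.

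Suppose instead that the player always prefers denser items, and let $f(1)=1$ and $f(N)=N-\varepsilon$. One item of each of these sizes gives ratio $N-\varepsilon$.

### 4.2 A Threshold Algorithm

Algorithm TH has one parameter $\lambda$. It maintains an upper bound $\theta$ on the densities of all discarded items, and aims to hold value at least $\lambda\theta$. It follows the density order whenever this meets the target. Otherwise, it retains the item that caused the overflow.

**Algorithm 1: TH, with parameter $\lambda$**

```
B ← ∅;  θ ← 0
foreach arriving item u do
    if ρ(u) ≤ θ then
        discard u                                          // (a)
    else if s(B) + s(u) ≤ N then
        B ← B ∪ {u}                                        // (b)
    else
        sort B ∪ {u} as b_1, ..., b_n by nonincreasing density
        let P_r denote {b_1, ..., b_r}, with P_0 = ∅
        i ← least index with s(P_i) > N
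        x ← b_i;  τ ← max{θ, ρ(x)}
        if v(P_{i-1}) ≥ λτ then
            B ← P_{i-1};  θ ← τ                            // (c)
        else
            j ← least index with s(P_j) > N − s(x)
            y ← b_j
            B ← P_{j-1} ∪ {x};  θ ← ρ(y)                   // (d)
```

In (d), we have $s(P_{i-1})>N-s(x)\ge0$. Hence $j$ exists and $1\le j\le i-1$.

The next lemma shows that TH can miss its target only if the catalog contains a chain of width less than $\lambda$.

**Lemma 4.** *Suppose that $0<\lambda\le(N+1)/2$ and that every chain of $T$ has width at least $\lambda$. Then TH has competitive ratio at most $N/\lambda+1$ on $T$.*

*Proof.* A *path from an item $x$ to a density $\gamma$* is a sequence of types $(u_0,\dots,u_k)$ in $T$, with $k\ge0$, such that $u_0$ is the type of $x$, the densities satisfy $\rho_0<\dots<\rho_k=\gamma$, and
$$\max\{s_\ell,\ N-s(x)+1\}\,\rho_\ell<\lambda\rho_{\ell-1}\qquad(1\le\ell\le k).\tag{8}$$
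If $\gamma>\rho(x)$, such a path is a chain, and the first $k$ terms in (2) are less than $\lambda$. By hypothesis, the last term must then be at least $\lambda$. That is,
$$v(x)\ge\lambda\gamma.\tag{9}$$

We prove that the following statements hold after each iteration.

- (I1) $s(B)\le N$, and every item discarded so far has density at most $\theta$.
- (I2) At most one item of $B$ has density less than $\theta$. If there is one, it has a path to $\theta$.
- (I3) $v(B)\ge\lambda\theta$.

They hold initially. Step (a) clearly preserves them. So does step (b), which adds an item of density greater than $\theta$.

Consider an iteration that reaches (c) or (d), and let $\theta$ denote the threshold at its start. By (I2) and $\rho(u)>\theta$, only $b_n$ can have density less than $\theta$, and $b_n\notin P_{i-1}$. Consequently,
$$\rho(b_r)\ge\tau\ \text{ for }r<i,\qquad\rho(b_r)\le\tau\ \text{ for }r\ge i.\tag{10}$$

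*Step (c).* The new threshold is $\tau\ge\theta$, and $P_{i-1}$ fits. Thus (I1) and (I2) follow from (10). The test for entering (c) is exactly (I3).

*Step (d).* Since $j<i$, the new threshold satisfies $\rho(y)\ge\tau\ge\theta$. The new knapsack fits by the minimality of $j$. Every newly discarded item has index at least $j$, and so has density at most $\rho(y)$. This proves (I1).

Among the retained items, only $x$ can have density less than $\rho(y)$. We first note that $x$ has a path to $\tau$. If $\rho(x)=\tau$, take the path with $k=0$. Otherwise $\rho(x)<\theta=\tau$, so $x$ was already in the knapsack, and the old (I2) supplies the path.

If $\rho(y)=\tau$, this proves (I2). If $\rho(y)>\tau$, append the type of $y$ to the path. The set $P_j$ contains $y$ and has size at least $N-s(x)+1$, so
$$\max\{s(y),\,N-s(x)+1\}\,\rho(y)\le s(P_j)\rho(y)\le v(P_j)\le v(P_{i-1})<\lambda\tau.\tag{11}$$
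Thus (8) holds for the appended type, and (I2) follows.

For (I3), it suffices to show $v(x)\ge\lambda\rho(y)$. If $\rho(y)>\rho(x)$, this is (9). Suppose that $\rho(y)=\rho(x)$. By (10), we have $s(P_{i-1})\tau\le v(P_{i-1})<\lambda\tau$. Therefore
$$s(x)\ge N+1-s(P_{i-1})>N+1-\lambda\ge\lambda,\tag{12}$$
and $v(x)=s(x)\rho(y)\ge\lambda\rho(y)$. This completes the induction.

At the end of an input $\sigma$, split an optimal solution into items that belong to $B$ and items that TH discarded. The first part has value at most $v(B)$. By (I1), the second has value at most $N\theta$. By (I3),
$$OPT(\sigma)\le v(B)+N\theta\le\left(1+\frac N\lambda\right)v(B).\qquad\square$$

*Proof of Theorem 3.* The lower bound is Lemma 3 with $t=0$. For the upper bound, apply Lemma 4 with $\lambda=N/\kappa(T,N)\le N/2$. $\square$

### 4.3 Upper Bound for $m$-Valued Catalogs

It remains to show that no chain in an $m$-valued catalog is narrower than the one in Lemma 2.

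**Lemma 5.** *For $N\ge2$, every chain of an $m$-valued catalog has width at least $\lambda_{N,m}$.*

*Proof.* Write $\lambda=\lambda_{N,m}$, and suppose that a chain has width less than $\lambda$. When we multiply the $k+1$ terms of (2), the densities cancel. Hence $s_0e_1\cdots e_k<\lambda^{k+1}$, that is,
$$s_0<\lambda\prod_{j=1}^k\frac{\lambda}{e_j}.$$

The types in a chain are distinct, so each size occurs at most $m$ times. A type of size $1$ contributes the factor $\lambda/(d+1)$, and this number exceeds $1$ by (3). A type of size $s\ge2$ contributes at most $\max\{1,\lambda/s\}$. Therefore
$$s_0<\lambda\left(\frac{\lambda}{d+1}\prod_{s\ge2}\max\{1,\lambda/s\}\right)^m=\frac{\lambda\,h(\lambda)^m}{(d+1)^m}\le\frac N{d+1}.$$
This contradicts $s_0(d+1)\ge s_0+d=N$. $\square$

By (7) and Lemmas 4 and 5, TH with parameter $\lambda_{N,m}$ has ratio at most $N/\lambda_{N,m}+1$ on every $m$-valued catalog. This proves Theorem 2(ii).

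## 5. Consequences

### 5.1 Growth of the Worst-Case Ratio

*Proof of Corollary 1.* We have $h(\lambda)=\max_{k\ge0}\lambda^k/k!$, with the maximum attained at $k=\lfloor\lambda\rfloor$. For $m=1$, equation (1) therefore says that $\lambda^{k+1}\le N\,k!$ for all $k$, with equality for some $k$. Thus
$$\lambda_{N,1}=\min_{k\ge0}(N\,k!)^{1/(k+1)},\qquad N/\lambda_{N,1}=\Gamma_N.$$
Theorem 2 now gives the first assertion.

If $m=o(\log N)$, then (1) forces $\lambda=\lambda_{N,m}\to\infty$. Stirling's formula gives $h(\lambda)=(1+o(1))e^\lambda/\sqrt{2\pi\lambda}$. Hence $\ln N=(1+o(1))m\lambda$, as required. For $m=1$, we obtain more precisely
$$\ln N=\lambda+\tfrac12\ln\lambda-\tfrac12\ln(2\pi)+o(1).$$
Substituting $\ln\lambda=\ln\ln N+o(1)$ yields the stated expansion.

Finally, $h(x)=x$ on $[1,2]$. If $m+1\ge\log_2N$, it follows that $\lambda=N^{1/(m+1)}\le2$. Lemma 2 then has $q=1$ and gives a ratio of at least $N^{m/(m+1)}\ge N/2$. $\square$

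*Note.* Letting $m\to\infty$ in the last bound gives a lower bound of $N$ for unrestricted values. This limiting case is an integer version of the argument in [5], [6]. It is tight, because an optimal solution has at most $N$ items and the player can keep the most valuable item seen.

### 5.2 Concave Value Functions

*Proof of Theorem 4.* Taking $s=N$ shows that $H\ge1$. The two terms of the minimum have product $N/s$, so $H\le\sqrt N$. For $f(s)=\sqrt s$, equality is attained at $s=1$.

(I) Lower bound. We may assume $H>1$. A maximizing size $s$ then satisfies $f(s)/s>f(N)/N$. Thus $((N,f(N)),(s,f(s)))$ is a chain with gap $0$. By the definition of $H$, it satisfies (4) and (5) with $\mu=N/H$. Lemma 1 gives $R(f,N)>H-1$.

(II) Upper bound. Consider a chain of width $w$. Its densities increase, so its sizes decrease. Put $s=s_k$. The hypotheses on $f$ and (2) give
$$f(s)\le f(s_1)\le e_1\rho_1\le w\rho_0\le\frac{wf(N)}{s_0}$$
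and
$$\frac{s_0f(N)}N\le s_0\rho_0\le\frac{wf(s)}s.$$
Hence both terms of the minimum at $s$ are at least $s_0/w$. By (3),
$$\frac Nw=\frac{s_0}w+\frac dw<H+1.$$
It follows that $\kappa(f,N)\le H+1$, and Theorem 3 gives $R(f,N)\le H+2$. $\square$

For example, if $f(s)=s^\alpha$ with $0\le\alpha\le1$, then $H=N^{\min\{\alpha,1-\alpha\}}$. Thus the constant guarantee of Theorem 1 is lost for every fixed exponent $0<\alpha<1$.

### 5.3 The Effect of One Extra Unit of Capacity

*Proof of Theorem 5.* (i) Lemma 3 with $t=1$ and Theorem 3 give
$$R(f,N+1)\ge\tfrac12\kappa(f,N)-1\ge\tfrac12\bigl(R(f,N)-1\bigr)-1.$$

(ii) We have $g(1)=1$, $g(N)=\sqrt N$, and $g(N+1)=2\sqrt N$. For capacity $N$, apply Lemma 1 to the chain $((N,\sqrt N),(1,1))$ with $\mu=\sqrt N$ and $q=1$. This gives $R(g,N)\ge\sqrt N$.

Every density under $g$ is at most $1$. This is clear for $s=1$. For $4^{j-1}<s\le4^j$ with $j\ge1$, we have $g(s)=2^j\le4^{j-1}+1\le s$.

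Now consider a chain for capacity $N+1$, with gap $d$ and width $w$.

(I) Suppose that $s_0=N+1$. The last term of (2) gives $w\ge2\sqrt N$. Hence $(N+1)/w\le\sqrt N/2+1$.

(II) Suppose that $s_0\le N$, so that $d\ge1$. If $s_1=1$, then $e_1\rho_1=d+1\ge2$. If $s_1\ge2$, then $e_1\rho_1\ge g(s_1)\ge2$. Since $\rho_0\le\sqrt N/s_0$, the first term of (2) gives $w\ge2s_0/\sqrt N$. By (3),
$$\frac{N+1}w=\frac{s_0}w+\frac dw\le\frac{\sqrt N}2+1.$$

Thus $\kappa(g,N+1)\le\sqrt N/2+1$, and Theorem 3 completes the proof. $\square$

The reason for the drop is simple. With one spare unit, the player can store a unit item beside the large one. When the next unit item arrives, the large item is exchanged for two of them instead of one.

### 5.4 Arbitrary-Sized Items

Let sizes be real numbers in $(0,N]$. Define widths and $\kappa$ as before, but with $e_j=\max\{s_j,d\}$. Then (3) becomes $d\le e_j<w(C)$, and $\kappa$ may be infinite. Theorem 3 remains true, with the following changes to its proof.

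In Lemma 1, let block $j\ge1$ contain $\lfloor N/s_j\rfloor$ items, and replace $N-q+1$ by $N-q$. Since $q<\mu$, we still obtain $R(T,N)>N/\mu-1$. The proof of Lemma 3 for $t=0$ is unchanged.

In Lemma 4, assume $\lambda\le N/2$. Replace $N-s(x)+1$ by $N-s(x)$ in (8) and (11), and replace (12) by
$$s(x)>N-s(P_{i-1})>N-\lambda\ge\lambda.$$
When $\kappa$ is finite, $\lambda=N/\kappa$ satisfies the hypotheses.

In particular, a value function on real sizes admits a deterministic algorithm with finite competitive ratio if and only if the widths of its chains are bounded away from zero.

## 6. Concluding Remarks

When the value is a function of the integer size, the worst-case ratio is $\sqrt N+O(1)$ for nondecreasing concave functions and $\Gamma_N+O(1)$ for general functions. Knowing the function in advance improves the general worst case by at most $2$.

Unlike the formula of [2], our bounds leave an additive constant. Determining $\sup_fR(f,N)$ exactly for each $N$ remains open.

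The factor of two in Theorem 3 reflects the difference between $s_j+d$ and $\max\{s_j,d+1\}$, that is, how well the space beside a large item can be used. It would be interesting to find an efficiently computable quantity that determines $R(f,N)$ up to an additive constant for every $f$.
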